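# Testing obvious strategy-proofness of fixed priority top trading cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a designer can decide in polynomial time, from the priorities, if a fixed priority top trading cycles rule has an obviously strategy-proof implementation. Priorities are strict and each object has one copy. Without outside options, the known criterion is the absence of priority cycles (Mandal, 2022), and we show that deciding whether a given tuple is such a cycle is NP-complete. Nevertheless, we decide implementability in time $O(n^3m)$ for $n$ agents and $m$ objects, whichever agents have outside options. We also characterize the implementable rules by a Hall-type inequality and implement each of them with at most two calls to every agent. More generally, for fixed $k$ we decide in polynomial time whether some preference profile produces a trading cycle of more than $k$ agents. Without outside options, the degree of the polynomial must grow linearly in $k$ unless the Exponential Time Hypothesis fails.

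## 1 Introduction

We study the allocation of indivisible objects, without money, to agents who each want at most one of them. A standard solution is a *fixed priority top trading cycles (FPTTC) rule* (Pápai, 2000), which builds on Gale's procedure (Shapley and Scarf, 1974). Every object ranks the agents and is owned by its highest-ranked agent still in the market. Owners trade along cycles and leave, and the objects they leave behind pass to the next agents in line.

These rules are strategy-proof, but only some of them can be implemented by an *obviously strategy-proof (OSP)* mechanism (Li, 2017). Mandal and Roy (2022a, 2022b) show that the deciding property is *dual ownership*: no preference profile may lead to a step with three or more owners.

### 1.1 Our motivation and contribution

Dual ownership quantifies over all preference profiles. Seeking a condition that is easier to check, Mandal (2022) translates it into conditions on priorities.

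When all agents have outside options, his condition is *strong acyclicity*, due to Troyan (2019). It forbids a pattern on three agents and three objects, so it can be checked by enumeration. When no agent has an outside option, an agent who leaves must take an object with her, and the pattern may never materialize. The correct condition is then *acyclicity*, the absence of *priority cycles*. A priority cycle is a pattern on three agents and three objects for which a suitable auxiliary set of agents and objects exists. That set may have any size, so checking the definition is still an exponential search. This leads to our question: *Can OSP-implementability of an FPTTC rule be decided in time polynomial in the size of its priority structure?*

There is reason to expect a negative answer. We show that deciding whether one given tuple is a priority cycle is NP-complete (Theorem 6.1). Our main result is that deciding whether *any* priority cycle exists takes only $O(n^3m)$ time (Corollary 5.1). The algorithm allows an arbitrary subset of the agents to have outside options, so it covers both standard models and all those in between.

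We work with the *ownership number*, the largest number of simultaneous owners that the rule can produce. It equals the length of the longest possible trading cycle, and it has a formula in terms of priorities alone (Theorem 3.1). Without outside options, the formula gives the following criterion (Corollary 4.1):

> An FPTTC rule is OSP-implementable if and only if, whenever $t$ objects are assigned to $t$ distinct agents, at least $t-2$ agents outrank the recipient of at least one of these objects.

For every $k$, we decide in time $O((n+1)^{k+1}m)$ whether the ownership number exceeds $k$ (Theorem 5.1). When $k$ is part of the input, this problem is NP-complete and W[1]-hard in both standard models. Without outside options, our exponent is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem 6.2).

A rule that passes the test also has a short implementation. Mandal (2022) calls a rule *simply strategy-proof* if it has an OSP mechanism that calls each agent at most once. In the two standard models, he shows that this leaves only serial dictatorships and slight variants among FPTTC rules. We show that two calls per agent suffice for every OSP-implementable FPTTC rule (Theorem 4.1).

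### 1.2 Additional related literature

Golowich and Li (2022) decide OSP-implementability of a general rule in time polynomial in its payoff table, and show that the problem is coNP-complete for rules given by circuits. The table of an FPTTC rule has at least $(m!)^n$ entries, so their algorithm does not answer our question. We know of no earlier polynomial test for the model without outside options.

Thomas (2021) classifies the priorities for which deferred acceptance is OSP-implementable in balanced markets. His mechanisms call each agent at most twice. He contrasts them with the implementations of top trading cycles in Troyan (2019), which may call an agent many times. Theorem 4.1 shows that these repeated calls can be avoided. Our mechanism uses the two-owner exchange of Ashlagi and Gonczarowski (2018) and Troyan (2019); what is new is the choice of the owner who moves first. General descriptions of OSP mechanisms without transfers are given by Bade and Gonczarowski (2017) and Pycia and Troyan (2023).

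If one lets the objects choose agents, our problem resembles questions about the possible outcomes of serial dictatorship. Theorem 6.1 is derived in this way from a result of Saban and Sethuraman (2015). Asinowski, Keszegh and Miltzow (2016) give a Hall-type condition for a house to be avoided by some Pareto optimal matching. The rank-minimization steps in Appendices A and D follow a standard argument that they also use.

### 1.3 Organization of the paper

Section 2 sets up the model. Section 3 introduces the ownership number, and Section 4 relates it to OSP-implementability. Section 5 gives the algorithm and Section 6 the hardness results. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic notions and notations

There is a set $N$ of $n\ge1$ agents, a set $A$ of $m\ge1$ objects, and an outside option $a_0$. An ***allocation*** is a map $\mu:N\to A\cup\{a_0\}$ that gives each object to at most one agent. A ***preference*** is a strict linear order on $A\cup\{a_0\}$.

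A ***priority structure*** $\succ_A=(\succ_a)_{a\in A}$ specifies a strict linear order on $N$ for each object. We write
$$U(i,a)=\{j\in N: j\succ_a i\}$$
for the set of agents who outrank $i$ at $a$.

### 2.2 Types of domains

Fix a set $Q\subseteq N$ of agents with outside options. In the domain $\mathcal P^Q$, an agent in $Q$ may have any preference, and an agent outside $Q$ may have any preference that ranks $a_0$ last. Thus $Q=\emptyset$ is the ***model without outside options*** and $Q=N$ is the ***model with outside options***.

### 2.3 Assignment rules and their properties

An ***assignment rule*** $f$ maps profiles in $\mathcal P^Q$ to allocations. A ***mechanism*** is a finite rooted tree with an allocation at each leaf. At each other node one agent is *called*, and the outgoing edges partition the set of her preferences that are consistent with her earlier answers. Each profile therefore follows one path. The mechanism *implements* $f$ if the path of every profile $P$ ends at $f(P)$.

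Such a mechanism is ***OSP*** if the following holds at every node $v$, where $i$ is the agent called at $v$. Whenever profiles $P$ and $\tilde P$ pass through $v$ and leave it by different edges, $f_i(P)$ is at least as good as $f_i(\tilde P)$ according to $P_i$. A rule is ***OSP-implementable*** if some OSP mechanism implements it.

## 3 FPTTC rules and their ownership number

Consider a market with non-empty sets $N'\subseteq N$ and $A'\subseteq A$. Each $a\in A'$ is ***owned*** by the $\succ_a$-highest agent in $N'$. Each agent points to the owner of her favorite element of $A'\cup\{a_0\}$, or to herself if that element is $a_0$. A cycle of this graph is a ***trading cycle***, and its length is its number of agents. To *clear* it is to give its members their favorite elements and to remove them together with the objects they receive.

The ***FPTTC rule*** $T^{\succ_A}$ starts from $(N,A)$ and clears all trading cycles at each step, until no agent or no object remains. Any remaining agents receive $a_0$. We use the standard fact that cycles may also be cleared one at a time, in any order. Clearing one cycle leaves the others intact, so the order changes neither the allocation nor the cycles in which objects are assigned.

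**Definition 3.1.** The ***ownership number*** $\omega_Q(\succ_A)$ is the largest number of owners at a step of $T^{\succ_A}$, over all profiles in $\mathcal P^Q$.

Dual ownership means $\omega_Q(\succ_A)\le2$. To describe when the agents in a set $W$ can be owners together, let $S$ be the set of agents who have left. Each agent in $W$ needs an object at which only members of $S$ outrank her. Each agent in $S\setminus Q$ also needs such an object, namely the one she gave up on leaving.

**Definition 3.2.** A pair $(S,W)$ of disjoint sets of agents is ***feasible*** if there is an injection $\pi:(S\setminus Q)\cup W\to A$ such that $U(i,\pi(i))\subseteq S$ for every $i\in(S\setminus Q)\cup W$. We say that $\pi$ ***supports*** $(S,W)$.

In these terms, a tuple $[(i_1,i_2,i_3),(a_1,a_2,a_3)]$ of distinct agents and objects is a ***priority cycle*** in the sense of Mandal (2022) if, for $Q=\emptyset$, some pair $(S,\{i_1,i_2,i_3\})$ is supported by a $\pi$ with $\pi(i_h)=a_h$ for $h=1,2,3$. A priority structure is ***acyclic*** if it has no priority cycle.

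For an allocation $\mu$, let $N(\mu)$ be the set of agents who receive an object, and let
$$U(\mu)=\bigcup_{i\in N(\mu)}U(i,\mu(i)).$$
The ***excess*** of $\mu$ is
$$e_Q(\mu)=|N(\mu)\setminus U(\mu)|-|U(\mu)\setminus(N(\mu)\cup Q)|.$$
In particular, $e_\emptyset(\mu)=|N(\mu)|-|U(\mu)|$. Here $\mu$ is any allocation; it need not be an outcome of the rule.

**Theorem 3.1.** *For every $\succ_A$ and every $Q\subseteq N$, each of the following equals $\omega_Q(\succ_A)$:*

1. *the largest length of a trading cycle of $T^{\succ_A}$ at a profile in $\mathcal P^Q$;*
2. *the largest value of $|W|$ over feasible pairs $(S,W)$;*
3. *the largest value of $e_Q(\mu)$ over allocations $\mu$.*

Appendix A contains the proof. The link between owners and feasible pairs extends the argument for Theorem 4.2 of Mandal (2022), which treats three owners and $Q=\emptyset$.

## 4 OSP-implementability of FPTTC rules

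**Theorem 4.1.** *For every $\succ_A$ and every $Q\subseteq N$, the following are equivalent on $\mathcal P^Q$.*

- *(a) $T^{\succ_A}$ is OSP-implementable.*
- *(b) $\omega_Q(\succ_A)\le2$.*
- *(c) $e_Q(\mu)\le2$ for every allocation $\mu$.*
- *(d) $T^{\succ_A}$ is implemented by an OSP mechanism that calls each agent at most twice along every path.*

Appendix B contains the proof. For $Q=\emptyset$ and $Q=N$, the equivalence of (a) and (b) is due to Mandal and Roy (2022a, 2022b). The bound in (d) cannot be lowered to one, by Corollary 6.1 of Mandal (2022). For $Q=N$, condition (c) restates strong acyclicity. For $Q=\emptyset$, it gives the criterion announced in the introduction.

**Corollary 4.1.** *In the model without outside options, $T^{\succ_A}$ is OSP-implementable if and only if $|U(\mu)|\ge|N(\mu)|-2$ for every allocation $\mu$.*

**Example 4.1.** Consider four agents and four objects with the following priorities.

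| $\succ_a$ | $\succ_b$ | $\succ_c$ | $\succ_d$ |
|:-:|:-:|:-:|:-:|
| 1 | 1 | 1 | 4 |
| 2 | 3 | 4 | 1 |
| 3 | 2 | 2 | 2 |
| 4 | 4 | 3 | 3 |

The allocation $\mu$ that gives $c,a,b,d$ to agents $1,2,3,4$ has $U(\mu)=\{1\}$ and excess 3. Hence the rule is not OSP-implementable for any $Q$.

Now delete object $c$. If $1\in Q$, the pair $(\{1\},\{2,3,4\})$ is still feasible. Suppose instead that $1\notin Q$. A feasible pair with $|W|=3$ would use all three objects for $W$, forcing $S\subseteq Q$ and so $1\notin S$. But then $a$ and $b$ could both be matched only with agent 1. The smaller market is therefore OSP-implementable exactly when agent 1 has no outside option. ◊

## 5 A polynomial-time test

For $S\subseteq N$, let $H(S)$ be the bipartite graph with sides $N\setminus(S\cap Q)$ and $A$, in which $i$ and $a$ are adjacent if $U(i,a)\subseteq S$. A support of $(S,W)$ is exactly a matching of $H(S)$ whose set of matched agents is $(S\setminus Q)\cup W$.

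Suppose such a matching $\pi$ is not maximum in $H(S)$. An augmenting path gives a matching $\pi'$ that covers the same agents and one more agent $j\notin S\cup W$. Then $\pi'$ supports $(S,W\cup\{j\})$. It also supports $(S\cup\{j\},W)$, after the edge of $j$ is deleted if $j\in Q$. So we may let $j$ wait or let her leave, and the algorithm tries both.

Fix $k\ge1$. The algorithm runs the following recursive procedure from the pair $(\emptyset,\emptyset)$ and the empty matching.

**Procedure $\mathrm{Test}(S,W,\pi)$.**

- ***Step 1.*** Look for a $\pi$-augmenting path in $H(S)$. If there is none, return.
- ***Step 2.*** Augment along any one such path, and let $j$ be the newly matched agent. If $|W|=k$, output $(S,W\cup\{j\})$ with its support and stop the whole algorithm.
- ***Step 3.*** Otherwise run the procedure on $(S\cup\{j\},W)$ and on $(S,W\cup\{j\})$, with the supports described above.

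**Example 5.1.** Take the four objects of Example 4.1, with $Q=\emptyset$ and $k=2$. The algorithm may first match agent 1 with $a$. Follow the branch in which she leaves. In $H(\{1\})$, the path $2,a,1,b$ matches agent 2 and moves agent 1 to $b$. Let agent 2 wait. The path $3,b,1,c$ matches agent 3 and moves agent 1 to $c$. Let agent 3 wait. Finally, agent 4 is matched with $d$, and the algorithm outputs $(\{1\},\{2,3,4\})$. The object with which agent 1 left has been revised twice. ◊

The search is small because at most $k$ agents wait along any branch. The difficulty is to justify abandoning a branch in Step 1. Further agents could still leave, using objects now reserved for $W$, and their departure would add edges to the graph. The next lemma shows that this cannot raise the number of owners above $|W|$.

**Lemma 5.1.** *Suppose $(S,W)$ is supported by a maximum matching of $H(S)$. If $(S^*,W^*)$ is feasible, $S\subseteq S^*$ and $W\cap S^*=\emptyset$, then $|W^*|\le|W|$.*

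The lemma does not require $W\subseteq W^*$. It controls the number of future owners but not their identities, which is why the algorithm can coexist with Theorem 6.1 below.

**Theorem 5.1.** *Given $\succ_A$, $Q\subseteq N$ and $k\ge1$, the algorithm outputs a feasible pair with $|W|=k+1$ if $\omega_Q(\succ_A)>k$, and outputs nothing otherwise. It runs in time $O((n+1)^{k+1}m)$.*

Appendix C proves the lemma and the theorem. Taking $k=2$ and applying Theorems 3.1 and 4.1 answers our question.

**Corollary 5.1.** *Given $\succ_A$ and $Q\subseteq N$, one can decide in time $O(n^3m)$ whether $T^{\succ_A}$ is OSP-implementable on $\mathcal P^Q$. In the same time one can find a priority cycle or establish that $\succ_A$ is acyclic.*

Both answers are constructive. If the test finds a pair, Appendix B turns it into eight profiles that rule out an OSP implementation. Otherwise the two-call mechanism of Appendix B implements the rule.

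## 6 Limits of efficient testing

Our first hardness result shows that, unless $\mathrm P=\mathrm{NP}$, there is no polynomial test for individual tuples.

**Theorem 6.1.** *Given $\succ_A$ and a tuple $[(i_1,i_2,i_3),(a_1,a_2,a_3)]$, it is NP-complete to decide whether the tuple is a priority cycle.*

The second concerns the dependence on $k$ in Theorem 5.1.

**Theorem 6.2.** *Consider the problem of deciding, given $\succ_A$ and $k$, whether $\omega_Q(\succ_A)>k$.*

- *(a) Both for $Q=\emptyset$ and for $Q=N$, the problem is NP-complete, and it is W[1]-hard with parameter $k$.*
- *(b) For $Q=\emptyset$, it has no algorithm with running time $g(k)(n+m)^{o(k)}$ for a computable function $g$, unless the Exponential Time Hypothesis fails.*

Appendices D and E contain the proofs.

## Appendix A Proof of Theorem 3.1

**Lemma A.1.** *Let a market $(N',A')$ be reached by clearing trading cycles one at a time at a profile in $\mathcal P^Q$, and let $W$ be its set of owners. Then $(N\setminus N',W)$ is feasible.*

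*Proof.* Put $S=N\setminus N'$. An agent $i\in S\setminus Q$ left while objects were available, so she left in a cycle that assigned objects. Let $\pi(i)$ be the object received by her predecessor in that cycle, who may be $i$ herself. Agent $i$ owned $\pi(i)$ at that time, so $U(i,\pi(i))\subseteq S$. These objects are distinct and lie outside $A'$. For $i\in W$, let $\pi(i)$ be any object in $A'$ that she owns. Then $\pi$ supports $(S,W)$. ∎

**Lemma A.2.** *Let $\pi$ support $(S,W)$. Consider a profile in $\mathcal P^Q$ at which*

- *each $i\in S\cap Q$ ranks $a_0$ first,*
- *each $i\in S\setminus Q$ ranks $\pi(i)$ first, and*
- *each $i\in W$ ranks the objects of $\pi(W)$ above everything else.*

*Then the agents in $W$ form the same cycles and receive the same objects as under Gale's procedure in the housing market where each $i\in W$ is endowed with $\pi(i)$.*

*Proof.* Clear cycles one at a time. We maintain the invariant that each $i\in(S\setminus Q)\cup W$ is present if and only if $\pi(i)$ is present. When both are present, $\pi(i)$ is owned by $i$ or by a member of $S$, because $U(i,\pi(i))\subseteq S$. There are three kinds of cycles.

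(i) *The cycle meets $S$.* Every present member of $S$ points into $S$, so the cycle lies in $S$. Either it consists of one agent in $Q$ who takes $a_0$, or each member $i$ takes $\pi(i)$.

(ii) *The cycle meets $W$ but not $S$.* The favorite remaining element of a present member of $W$ is $\pi(j)$ for some present $j\in W$. She points to $j$ or into $S$. Hence the cycle lies in $W$ and is a trading cycle of what remains of the housing market.

(iii) *The cycle avoids $S\cup W$.* It removes only objects owned by its members, and so none in the image of $\pi$.

Each case preserves the invariant. The invariant also implies that the procedure cannot stop while a member of $W$ is present. Thus every member of $W$ leaves in a cycle of kind (ii). ∎

**Completion of the proof of Theorem 3.1.** Let $\ell$, $w$ and $e$ be the numbers in parts 1, 2 and 3, and write $\omega=\omega_Q(\succ_A)$.

We have $\omega\ge1$, and all members of a cycle of length at least two are owners. So $\ell\le\omega$. Lemma A.1 gives $\omega\le w$. Given a feasible pair with $|W|=w$, arrange $W$ in a circle. Apply Lemma A.2 with each member ranking the $\pi$-object of the next member first. This produces a trading cycle of length $w$, so $w\le\ell$. It remains to prove $e=w$.

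Let $\pi$ support $(S,W)$, and extend it to an allocation $\mu$ by giving $a_0$ to everyone else. Then $U(\mu)\subseteq S\subseteq N(\mu)\cup Q$ and $W\subseteq N(\mu)\setminus U(\mu)$. Hence $e_Q(\mu)\ge|W|$, and $e\ge w$.

Conversely, take any allocation $\mu$ and put $S=U(\mu)$. The restriction of $\mu$ to $N(\mu)\setminus(S\cap Q)$ is a matching of the graph $H(S)$ defined in Section 5. Its size is
$$t=|N(\mu)\setminus S|+|N(\mu)\cap(S\setminus Q)|=e_Q(\mu)+|S\setminus Q|.$$
Among the matchings of $H(S)$ of size $t$, choose $\pi$ to minimize the sum of $|U(i,\pi(i))|$ over matched agents $i$.

If $i$ is matched and $j\in U(i,\pi(i))\setminus Q$, then $j$ is matched too. Otherwise, since $j$ is adjacent to $\pi(i)$, we could give $\pi(i)$ to $j$ and reduce the sum.

Let $S'$ consist of the members of $S$ who are matched or belong to $Q$, and let $W$ consist of the matched agents outside $S$. By the preceding paragraph, $\pi$ supports $(S',W)$. Moreover, $|W|\ge t-|S\setminus Q|=e_Q(\mu)$. Hence $w\ge e$. ∎

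## Appendix B Proof of Theorem 4.1

Theorem 3.1 gives the equivalence of (b) and (c), and (d) clearly implies (a).

***(a) implies (b).*** We embed the three-agent obstruction of Li (2017). Suppose $\omega_Q(\succ_A)\ge3$. Shrinking $W$ preserves feasibility, so some $\pi$ supports a pair $(S,\{i_1,i_2,i_3\})$. Put $b_h=\pi(i_h)$, with indices modulo 3.

Fix the preferences of all other agents as in Lemma A.2. Give $i_h$ two possible preferences, beginning with $b_{h+1},b_{h+2},b_h$ and with $b_{h+2},b_{h+1},b_h$, and ranking $a_0$ last. This defines eight profiles. By Lemma A.2:

- if $i_1,i_2,i_3$ rank $b_2,b_3,b_2$ first, respectively, then $i_1$ receives $b_1$;
- if $i_1$ ranks $b_3$ first and $i_3$ ranks $b_1$ first, then $i_1$ receives $b_3$.

So the rule is not constant on the eight profiles. Any implementing mechanism therefore has a node through which all eight pass and at which the two preferences of some $i_h$ follow different edges. By cyclic symmetry, assume $h=1$. In the first case above, $i_1$ prefers $b_3$ to $b_1$. The two cases thus violate OSP at this node.

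***(b) implies (d).*** Say that an agent *picks* if she names her favorite among the remaining objects and $a_0$, and leaves with it. The mechanism proceeds in rounds until no agent or no object remains, and remaining agents receive $a_0$. It maintains two invariants at the start of each round.

- (I1) At every profile that reaches the round, the current market has been obtained by clearing trading cycles.
- (I2) At most one remaining agent has been called. If there is one, she has been called once and is an owner.

By (I1), Lemma A.1, Theorem 3.1 and (b), there are at most two owners. If there is one owner, she picks and the round ends. If there are two, use (I2) to name them $i$ and $j$ so that $j$ has never been called, and proceed as follows.

1. Call $j$. If her favorite remaining element is $a_0$ or an object she owns, she names it and leaves with it, and the round ends. Otherwise she *passes*.
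2. If $j$ passed, $i$ picks.
3. If $i$ took an object owned by $j$, then $j$ picks.

Answers that correspond to no preference are omitted from the tree.

Each round clears one trading cycle. A round with one departure clears a cycle of length one. If the third move occurs, then $j$'s favorite at the start of the round was owned by $i$ and is still available, so $i$ and $j$ form a cycle of length two. Thus (I1) is preserved, and the mechanism implements $T^{\succ_A}$.

After a round, at most one of its owners remains, and she keeps all her objects. She is either $i$, who was not called in this round, or $j$, who has now been called once. So (I2) is preserved. An agent can pass only at her first call, and every other answer makes her leave. Hence nobody is called more than twice.

It remains to check OSP. An agent who leaves at a node receives her favorite available element, so no other answer can give her anything better. Now suppose that $j$ truthfully passes. Any other answer would give her an element $x$ that is $a_0$ or an object she owns.

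If $i$ takes one of her objects, then $j$ receives her favorite among the elements available when she passed. Otherwise $j$ stays, and she is the previously called owner in every subsequent round until she picks. In such a round, either $j$ picks before anything is removed, or the other owner moves first and leaves with $a_0$ or with an object of his own. Since $j$ keeps her objects, the mechanism cannot end before she picks, and $x$ is still available when she does. In both cases her assignment is at least as good as $x$. ∎

## Appendix C Proofs of Lemma 5.1 and Theorem 5.1

**Proof of Lemma 5.1.** Let $\pi$ be the maximum matching that supports $(S,W)$. By König's theorem, $H(S)$ has a vertex cover $C$ with
$$|C|=|\pi|=|S\setminus Q|+|W|.$$
This cover contains exactly one endpoint of each edge of $\pi$ and nothing else. So every agent in $C$ belongs to $S\cup W$.

We claim that $C$ also covers every edge of $H(S^*)$. Let $(i,a)$ be such an edge, with $a\notin C$.

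Suppose that $U(i,a)\not\subseteq S$, and let $j$ be the $\succ_a$-highest agent outside $S$. Then $(j,a)$ is an edge of $H(S)$. Also $j\in U(i,a)\subseteq S^*$, so $j\notin W$. Thus $j\notin S\cup W$, and $C$ contains neither endpoint of $(j,a)$. This is a contradiction.

Hence $U(i,a)\subseteq S$. Since $i\notin S^*\cap Q$ and $S\subseteq S^*$, agent $i$ is a vertex of $H(S)$. So $(i,a)$ is an edge of $H(S)$, and $i\in C$. This proves the claim.

A support of $(S^*,W^*)$ is a matching of $H(S^*)$, so it has at most $|C|$ edges:
$$|S^*\setminus Q|+|W^*|\le|S\setminus Q|+|W|.$$
Since $S\subseteq S^*$, we obtain $|W^*|\le|W|$. ∎

**Proof of Theorem 5.1.** Every pair that the algorithm visits or outputs is feasible. By Theorem 3.1, an output therefore implies $\omega_Q(\succ_A)>k$.

Conversely, suppose that $(S^*,W^*)$ is feasible with $|W^*|>k$, and that the algorithm outputs nothing. Follow the branch that, in Step 3, adds $j$ to $S$ if $j\in S^*$ and adds $j$ to $W$ otherwise. Along this branch,
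$$S\subseteq S^*,\qquad W\cap S^*=\emptyset,\qquad |W|\le k.$$
The set $S\cup W$ grows at every call, so the branch ends. As there is no output, it ends in Step 1, at a pair supported by a maximum matching. Lemma 5.1 gives $|W^*|\le|W|\le k$, a contradiction.

For the running time, identify each call with its sequence of decisions, "leave" or "wait". Such a sequence has length at most $n$. The number of calls with $|W|<k$ is thus at most
$$\sum_{d=0}^{n}\sum_{r=0}^{k-1}\binom dr=\sum_{r=1}^{k}\binom{n+1}{r}\le(n+1)^k.$$
Calls with $|W|=k$ have no children, so each is the "wait" child of a call with $|W|=k-1$. There are therefore at most $2(n+1)^k$ calls. Each builds $H(S)$ by scanning the priorities and searches once for an augmenting path, in time $O(nm)$. ∎

## Appendix D Proof of Theorem 6.1

The set $S$ and the support $\pi$ form a certificate, so the problem is in NP.

Saban and Sethuraman (2015) prove that the following problem is NP-complete. Given equally many choosers and items, a strict ranking of the items for each chooser, and a designated chooser and item, decide whether serial dictatorship gives that item to that chooser under some ordering of the choosers.

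Regard the choosers as our objects and the items as our agents. Let $a_1$ and $i_1$ be the designated chooser and item. Add agents $i_2,i_3$ at the bottom of all these priorities. Add objects $a_2,a_3$ that rank $i_2$ and $i_3$ first, respectively. We show that $[(i_1,i_2,i_3),(a_1,a_2,a_3)]$ is a priority cycle if and only if $a_1$ chooses $i_1$ under some ordering in the original instance.

Given such an ordering, let $S$ be the set of agents chosen before the turn of $a_1$, and let $\pi(i)$ be the object that chose $i\in S$. Together with $\pi(i_h)=a_h$, this supports $(S,\{i_1,i_2,i_3\})$.

Conversely, let $\pi$ support $(S,\{i_1,i_2,i_3\})$ with $\pi(i_h)=a_h$. Then $S$ and $\pi(S)$ belong to the original instance. Among such supports of this pair, choose one that minimizes $\sum_{i\in S}|U(i,\pi(i))|$.

Draw an arc from $i\in S$ to every member of $U(i,\pi(i))$. If there were a directed cycle, passing the objects forward along it would give another such support with a smaller sum. So $S$ can be ordered with each $i$ after all members of $U(i,\pi(i))$. Let the objects $\pi(i)$ choose in this order. By induction, $\pi(i)$ chooses $i$. If $a_1$ comes next, it chooses $i_1$, because $U(i_1,a_1)\subseteq S$ and $i_1\notin S$. ∎

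## Appendix E Proof of Theorem 6.2

By Theorem 3.1, a feasible pair with its support is a certificate, so the problem is in NP.

We reduce from *Multicolored Clique*. The input is a graph whose vertices are partitioned into $p$ classes, with no edge inside a class, and the question is whether it has a clique on $p$ vertices. This problem is NP-hard, and it is W[1]-hard with parameter $p$. Under the Exponential Time Hypothesis it has no algorithm with running time $g(p)|V|^{o(p)}$ for computable $g$, where $V$ is the vertex set (Chen et al., 2006; Cygan et al., 2015, Chapters 13 and 14).

Assume $p\ge3$ and, after adding isolated vertices, that class $c$ is $\{(c,1),\dots,(c,q)\}$. Put $L=\binom p2$.

**Agents.** For each class $c$ there is a *line* $X_c=\{x^c_0,\dots,x^c_q\}$. There is also a set $Z$ of $L$ further agents. Represent the vertex $(c,v)$ by the list
$$B(c,v)=x^c_0,x^c_1,\dots,x^c_{v-2},\ x^c_q,x^c_{q-1},\dots,x^c_{v+1},$$
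in which either part may be empty. This list contains all of $X_c$ except $x^c_{v-1}$ and $x^c_v$.

**Objects.** Orders $\sigma_{cd}$ of $Z$, for $c<d$, are specified below.

- For each $c$, there are $q$ *left objects* whose priorities begin with $x^c_0,\dots,x^c_q$, and $q$ *right objects* whose priorities begin with $x^c_q,\dots,x^c_0$. The other lines follow, each in increasing order of index, and then $Z$ in the order $\sigma_{12}$.
- For each edge $\{(c,v),(d,u)\}$ with $c<d$, there is one *edge object*. Its priority lists $B(c,v)$, then $B(d,u)$, then $Z$ in the order $\sigma_{cd}$. The remaining agents follow, line by line in increasing order of index.

**Claim E.1.** *Let $\pi$ support $(S,W)$. Then $|W\cap X_c|\le2$ for every $c$. If equality holds for every $c$ and $\pi$ matches all of $Z$, then the graph has a clique on $p$ vertices.*

*Proof.* In every priority, each agent of $X_c$ has the smallest or largest index among the agents of $X_c$ not listed before her. So the highest agent of any non-empty subset of $X_c$ has the smallest or largest index in that subset. Each $i\in W\cap X_c$ is the highest agent of $X_c\setminus S$ at $\pi(i)$. This proves the bound.

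Now assume the additional hypotheses, and let $z\in Z$. No member of $W$ outranks $z$ at $\pi(z)$. Since $W$ meets every line, $\pi(z)$ is an edge object. If $(c,v)$ is an endpoint of its edge, then $W$ avoids $B(c,v)$, so $W\cap X_c=\{x^c_{v-1},x^c_v\}$. This determines $v$ from $c$. Thus $\pi(Z)$ gives $\binom p2$ distinct edges on at most $p$ vertices, and these form a clique. ∎

For the converse directions below, suppose the vertices $(c,v_c)$ form a clique. Let $S_0$ consist of the agents in the lists $B(c,v_c)$, and let $W_0$ consist of the other $2p$ agents of the lines. For each $c$, give distinct left objects of class $c$ to $x^c_0,\dots,x^c_{v_c-1}$, and distinct right objects of class $c$ to $x^c_{v_c},\dots,x^c_q$. Only members of $S_0$ outrank these agents at their objects. After the edges of agents in $S_0\cap Q$ are discarded, this matching supports $(S_0,W_0)$.

***Part (a).*** Write $Z=\{z_{cd}:c<d\}$, and let $\sigma_{cd}$ begin with $z_{cd}$.

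Given a clique, also match $z_{cd}$ with the object of the clique edge between classes $c$ and $d$. This supports $(S_0,W_0\cup Z)$. Conversely, a feasible pair with $|W|\ge2p+L$ has two members of $W$ in every line and satisfies $Z\subseteq W$. Claim E.1 then gives a clique.

So, for either choice of $Q$, a clique exists if and only if $\omega_Q(\succ_A)>2p+L-1$. The construction takes polynomial time and the threshold depends only on $p$. This proves (a).

***Part (b).*** Let $Q=\emptyset$ and write $Z=\{z_1,\dots,z_L\}$. Let every $\sigma_{cd}$ be $z_1,\dots,z_L$, except that $\sigma_{12}$ exchanges the last two agents.

Given a clique, match $z_L$ with the object of its edge between classes 1 and 2. Match $z_1,\dots,z_{L-1}$ with the objects of its other edges. This supports
$$\big(S_0\cup\{z_1,\dots,z_{L-2}\},\ W_0\cup\{z_{L-1},z_L\}\big),$$
so $\omega_\emptyset(\succ_A)\ge2p+2$.

Conversely, let $\pi$ support $(S,W)$ with $|W|\ge2p+2$. Each member of $W\cap Z$ is the highest agent of $Z\setminus S$ in one of the two orders of $Z$. Hence $|W\cap Z|\le2$, with equality only if $z_1,\dots,z_{L-2}\in S$ and $z_{L-1},z_L\in W$. The size of $W$ forces equality here and in every line. Since $Q=\emptyset$, the support matches all of $S\cup W$, and in particular all of $Z$. Claim E.1 gives a clique.

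Thus a clique exists if and only if $\omega_\emptyset(\succ_A)>2p+1$. The threshold is linear in $p$, and $n+m$ is polynomial in $|V|$. An algorithm as in (b) would therefore contradict the lower bound for Multicolored Clique. ∎
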